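# The Harmonic Annealing Path is Universal: Optimal Paths under Local Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed importance sampling and sequential Monte Carlo estimate a normalizing constant by moving samples along a path of densities. Quasi-arithmetic means of the endpoints supply many such paths. We ask which is best when samples move by Metropolis steps from an arbitrary fixed proposal, and find that the answer is the harmonic mean. If an unbiased annealing scheme tracks any path of homogeneous means, under any schedule, then a mixture along the harmonic path matches its cost and accuracy up to constant factors. A Wang–Landau iteration with restarts competes with the best such scheme without knowing it, at an overhead polynomial in the divergence between the endpoints. No mixing, convexity or smoothness assumption is needed. The gain over the geometric path, and over every $q$-path with $q<1$, can be exponential in the dimension. The proofs rest on a variational lower bound for the cost of a path in terms of its Bregman barycenter.

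**Keywords:** annealing paths · quasi-arithmetic means · Bregman barycenter · effective resistance · Wang–Landau algorithm · Markov chain Monte Carlo

## 1 Introduction

Let $\pi_0$ be a density that we can sample, and let $\tilde\pi_1$ be an unnormalized target. We wish to estimate $Z=\int\tilde\pi_1\,dx$ and to sample from $\pi_1=\tilde\pi_1/Z$. Annealed importance sampling (AIS) [1] and sequential Monte Carlo (SMC) [2] do so by alternating reweighting with Markov moves along a sequence of intermediate densities. A standard family of choices is the $q$-path [3],

$$\tilde\pi^{(q)}_\beta=\big[(1-\beta)\,\pi_0^{1-q}+\beta\,\tilde\pi_1^{1-q}\big]^{1/(1-q)},\qquad 0\le\beta\le1. \tag{1}$$

It is arithmetic at $q=0$, geometric in the limit $q=1$, and harmonic at $q=2$. Brekelmans and Nielsen [4] show that every quasi-arithmetic mean is a Bregman barycenter of the endpoints under a monotonic embedding. Each path is thus optimal for its own divergence. They leave open how to choose or learn a path for a given sampling problem.

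If the intermediate densities can be sampled independently, the optimal path has $q=1/2$ [5], and the arithmetic path is nearly optimal [6]. This assumption removes the difficulty that annealing is meant to address. With Markov moves, there are upper bounds for a given path in terms of its transport action [7, 8], and optimal schedules for a given path [9]. There are also examples in which geometric tempering is exponentially slow [10, 11], and methods for tuning a path within a parametric family [12]. We know of no earlier guarantee, for general Metropolis moves, that a single procedure competes with all paths of the form (1) and all schedules.

Our main result, Theorem 1, is such a guarantee. It has three ingredients.

- The cost of a path is bounded below by an effective resistance of its barycenter, and one Markov chain on that barycenter attains the bound (Theorem 2).
- Every homogeneous mean is dominated by a mixture of harmonic means, and every $q$-mean with $q<1$ by a mixture of geometric means (Theorem 3). Local moves therefore reverse the ranking suggested by independent sampling.
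- Suitable mixture weights can be learned even when no intermediate chain mixes rapidly (Theorem 4).

Several ideas come from earlier work. Replacing a path by one density is umbrella sampling [13], which Madras and Piccioni [14] compare with simulated tempering. Non-Boltzmann weights, including Tsallis weights, are used in physics to cross first-order transitions [15, 16]. Our lower bound treats the base measure as unknown, following [17]; Micaletto [18] uses the same kind of perturbation for independent draws. Our upper bound uses a variance estimate of Kipnis–Varadhan type [19], and Theorem 3 uses a concave-majorant argument from interpolation theory [20]. The weight update is that of Wang and Landau [21] in stochastic approximation form [22]. Its usual convergence theory assumes uniform ergodicity [23], which restarts allow us to avoid.

*Notation.* We work on a standard Borel space with a $\sigma$-finite measure $dx$. A tilde marks an unnormalized density, and $p(f)=\int fp\,dx$. Constants in $O(\cdot)$, and the constants $c>0$, are absolute unless stated otherwise.

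## 2 Annealing under Local Moves

### 2.1 Homogeneous Means

Whenever we discuss means, both endpoints are positive and $r=\tilde\pi_1/\pi_0$. A *homogeneous mean* is a positive function $M(a,b)$ that is nondecreasing in each argument and satisfies $M(\lambda a,\lambda b)=\lambda M(a,b)$. Then

$$M(\pi_0,\tilde\pi_1)=\pi_0\,w(r),\qquad w(r)\text{ nondecreasing},\quad w(r)/r\text{ nonincreasing}. \tag{2}$$

This includes (1) for every $q$. The interior of the harmonic path consists of the densities proportional to $\pi_0\,r/(r+s)$, for $s>0$.

Rescale $\tilde\pi_1$ and choose an integer $J\ge1$ so that

$$\pi_0(r\ge1)\ge\tfrac12,\qquad \pi_1(r\le2^J)\ge\tfrac12. \tag{3}$$

This requires only one-sided bounds on two medians. Markov's inequality shows that such a choice exists with $J=O(1+D_{\rm KL}[\pi_0:\pi_1]+D_{\rm KL}[\pi_1:\pi_0])$. The *harmonic dictionary* consists of the $J+2$ functions

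$$\tilde\pi_1\qquad\text{and}\qquad \pi_0\,\frac{r}{r+2^j},\quad 0\le j\le J. \tag{4}$$

### 2.2 Annealing Schemes

Fix a proposal kernel $P$ that is reversible for $dx$ and lazy, meaning $P(x,\{x\})\ge\frac12$. Examples are lazy random walk and spin-flip proposals, or proposals reversible for a prior taken as the base measure. A *move* for $\tilde p$ proposes $y\sim P(x,\cdot)$ and accepts with probability $\min\{1,\tilde p(y)/\tilde p(x)\}$. It stays put if $\tilde p(x)=0$.

A *scheme* performs $T$ operations in a fixed order. Operation $t$ is either a draw from $\pi_0$, or a move for a prescribed density $\tilde p_t$ from a previously generated state $X_t$. The choice of $X_t$ may depend on the past and on auxiliary randomness. The scheme returns an estimate $\hat Z\ge0$.

**Definition 1.** For $C\ge1$ and $0<\varepsilon<1$, a *$(T,C,\varepsilon)$-scheme* is a scheme with the following properties.

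1. *Unbiasedness.* Replace $dx$ by $u\,dx$, where $\frac12\le u\le\frac32$, and replace $P$ by a lazy kernel reversible for $u\,dx$. Keep all density functions unchanged, so that draws now come from the law proportional to $\pi_0u\,dx$. For every such replacement, $\mathbb E\hat Z=\int\tilde\pi_1u\,dx\big/\int\pi_0u\,dx$.
2. *Accuracy.* On the given problem, $\mathbb E(\hat Z/Z-1)^2\le\varepsilon^2$.
3. *Tracking.* On the given problem, there are events $G_1\supseteq\dots\supseteq G_T$ with $\mathbb P(G_T)\ge1-\varepsilon^2$. Each $G_t$ is determined before the outcome of operation $t$. For every move $t$ and every set $S$, $\ \mathbb P(X_t\in S,\ G_t)\le C\,p_t(S)$.

**Example 1 (AIS and SMC).** Consider AIS, or SMC with multinomial resampling after each reweighting, on a prescribed path and with any number of particles. Both are unbiased for every base measure [1, 2]. Both carry a running weight $W_t$ satisfying

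$$\mathbb E[W_t1_S(X_t)]=\int_S\tilde p_t\,dx.$$

For AIS this is the weight of the chain being moved. For SMC it is the current estimate of $Z_t=\int\tilde p_t\,dx$. Tracking therefore holds if, with probability $1-\varepsilon^2$, no running weight falls below $Z_t/C$. In particular, SMC tracks whenever it estimates the normalizing constants along its path to within a factor $C$ with that probability.

### 2.3 Resistance between the Endpoints

For an integrable $\nu\ge0$, define

$$\mathcal E_\nu(f)=\frac12\iint\min\{\nu(x),\nu(y)\}\,(f(y)-f(x))^2\,P(x,dy)\,dx,\qquad \mathcal D_\nu(f)=\operatorname{Var}_{\pi_0}(f)+\mathcal E_\nu(f).$$

The two terms of $\mathcal D_\nu$ account for fresh draws and for moves. The map $\nu\mapsto\mathcal E_\nu(f)$ is monotone, homogeneous and superadditive.

The *resistance* $R_\eta(\nu)$ is the least $R\in[0,\infty]$ such that

$$|\pi_1(f)-\pi_0(f)|\le\sqrt{R\,\mathcal D_\nu(f)}+\eta\qquad\text{whenever }|f|\le1. \tag{5}$$

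At $\eta=0$ this is the effective resistance between the endpoints. It can be small even if the chain for $\nu$ has no spectral gap. For $a\ge1$,

$$\nu\le a\,\nu'\quad\Longrightarrow\quad R_\eta(\nu')\le a\,R_\eta(\nu). \tag{6}$$

Given an integrable $\tilde\nu\ge\pi_0$, a *run of length $t$* starts from $X_0\sim\pi_0$ and tosses a fair coin at each step. On heads it makes a move for $\tilde\nu$. On tails it replaces the current state $x$ by a fresh draw from $\pi_0$ with probability $\pi_0(x)/\tilde\nu(x)$, and otherwise stays. The run reports the averages

$$A(g)=\frac1t\sum_{s=0}^{t-1}\frac{g(X_s)}{\tilde\nu(X_s)}. \tag{7}$$

## 3 Main Result

The following algorithm uses a dictionary of unnormalized densities and needs no schedule.

> **Algorithm 1: Wang–Landau with restarts**
>
> **Input:** functions $g_1,\dots,g_N\ge0$; a number $L\ge1$ bounding their unknown integrals by $z_j\le e^L$; a run length $t$; an accuracy $\varepsilon$.
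>
> Set $c_j=e^L$ for all $j$, and $K=\lceil4N(2L+\log(9N/\varepsilon))\rceil$.
>
> **For** $k=1,\dots,K$:
> 1. Make a new run of length $t$ on $\tilde\nu_k=\pi_0+\sum_jc_jg_j$, with averages $A_k$.
> 2. For each $j$, set $c_j\leftarrow c_j\exp\big(\frac1{4N}-c_jA_k(g_j)\big)$.
>
> **Return** $\hat Z=\sum_kA_k(\tilde\pi_1)\big/\sum_kA_k(\pi_0)$ and one visited state $\hat X$. A visit to $x$ in run $k$ is selected with probability proportional to $\tilde\pi_1(x)/\tilde\nu_k(x)$, or arbitrarily if all these weights vanish.

The *error* of the output is the larger of $\mathbb E\min\{1,|\hat Z/Z-1|\}$ and the total variation distance from the law of $\hat X$ to $\pi_1$.

> **Theorem 1 (Universality of the Harmonic Path).** Suppose that some $(T,C,\varepsilon)$-scheme with $T\ge\varepsilon^{-2}$ uses only homogeneous means of the endpoints. The mean may change from one move to the next.
>
> **(i)** There is a mixture $\nu$ of $J+3$ densities on the harmonic path such that runs on $\pi_0+\nu/4$, of total length $O(CT)$, estimate $Z$ to relative error $O(\varepsilon)$ with probability at least $9/10$.
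>
> **(ii)** Run Algorithm 1 with the dictionary (4), with $L=J+1$, and with any $t\ge JCT$. Its error is $O(\varepsilon)$. For $t=\lceil JCT\rceil$, the number of operations is
> $$O\big(J^2\,(J+\log(1/\varepsilon))\;CT\big).$$
>
> **(iii)** There are endpoints on $\{-1,1\}^n$, with spin-flip proposals and $J=O(n)$, for which AIS on the harmonic path is a $(\operatorname{poly}(n/\varepsilon),2,\varepsilon)$-scheme. For the same endpoints, with $n$ large and $\varepsilon\le1/8$, every $(T,C,\varepsilon)$-scheme using $q$-path densities with $q\le1$ has $CT\ge e^{cn}$.

The first ingredient applies to arbitrary paths. Let $\bar\pi$ be the average of the normalized densities $p_t$ over all moves of a scheme, or $\pi_0$ if there are no moves. This is the Bregman barycenter of the whole path, since it minimizes $\sum_tD_{\rm KL}[p_t:\nu]$ over $\nu$ [24, 4].

> **Theorem 2 (No Path Beats its Barycenter).**
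>
> **(i)** Every $(T,C,\varepsilon)$-scheme satisfies $R_{28\varepsilon^2}(\bar\pi)\le2700\,CT\varepsilon^2$.
>
> **(ii)** Let $\nu$ be a probability density with $R_\eta(\nu)\le R$. Make $24$ independent runs of length $t$ on $\pi_0+\nu/4$. With probability at least $9/10$, the ratio $\sum_kA_k(\tilde\pi_1)/\sum_kA_k(\pi_0)$ has relative error $O\big(\sqrt{(1+R)/t}+\eta\big)$.

By (6), comparing families of paths now amounts to comparing their mixtures.

> **Theorem 3 (Ordering of Means).** Let $p$ be a normalized homogeneous mean of the endpoints.
>
> **(i)** $p\le12\,\nu$ for some mixture $\nu$ of $\pi_0$ and the normalized functions (4).
>
> **(ii)** If $p$ lies on a $q$-path with $q<1$, then $p\le2\,\nu$ for some finite mixture $\nu$ of densities on the geometric path.

The best mixture is unknown, as are the normalizing constants of its components. The last ingredient removes the need to know either. Say that a probability density $\nu$ is *$\Gamma$-covered* by a dictionary if there are $b_0,\dots,b_N\ge0$ with

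$$\nu\le b_0\pi_0+\sum_{j=1}^Nb_jg_j,\qquad b_0+\sum_{j=1}^Nb_j\,(z_j+e^{-L})\le\Gamma. \tag{8}$$

This condition is preserved under mixtures.

> **Theorem 4 (Learning the Path).** Suppose that some $\Gamma$-covered density has $R_\eta(\nu)\le R$. If $t\ge40(1+N\Gamma R)/\varepsilon^2$, then Algorithm 1 has error at most $3\varepsilon+2\eta$. More generally, for every $t$ its error is at most
> $$\varepsilon+2\eta+2\sqrt{40(1+N\Gamma R)/t}.$$

The proofs are in Apps. A–D.

## 4 Annealing Paths and Bottlenecks

### 4.1 When Does a Good Path Exist?

**Example 2 (A First-Order Transition).** The endpoints in Theorem 1(iii) are the uniform density and a three-spin ferromagnet in a field,

$$r(x)\propto\exp\{n(m+4m^3)\},\qquad m=\tfrac1n\textstyle\sum_ix_i. \tag{9}$$

A sample must cross $m=1/2$ to reach the target. This value is exponentially unlikely at every point of the geometric path. A harmonic mean is within a factor two of $\min\{\pi_0,\tilde\pi_1/s\}$. Taking a minimum preserves unimodality of the law of $m$, so the harmonic path has no such barrier. See App. D for the proof.

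In general, the existence of a good path is governed by cuts. Let $\nu_H$ be the uniform mixture of $\pi_0$ and the normalized functions (4), and put

$$\Phi_\eta=\inf\{\mathcal D_{\nu_H}(1_S):\ |\pi_1(S)-\pi_0(S)|>\eta\}.$$

**Proposition 1.** *Let $0<\eta<1$. Every $(T,C,\varepsilon)$-scheme on homogeneous means with $56\varepsilon^2\le\eta$ has $CT\ge c\,\eta/(J\Phi_\eta)$. Conversely, Algorithm 1 attains error $O(\eta)$ with a number of operations polynomial in $J$, $1/\eta$ and $1/\Phi_\eta$.*

Up to polynomial factors, the only obstruction is therefore a set that separates the endpoints and is a bottleneck along the entire harmonic path.

### 4.2 Larger Families of Paths

**Example 3 (Nonhomogeneous Paths).** Suppose that $\log\pi_0$ and $\log\tilde\pi_1$ take values in intervals of length $\Lambda\ge1$. Consider all densities proportional to $\exp F(\log\pi_0,\log\tilde\pi_1)$, where $F$ has a fixed Lipschitz bound. These include the two-parameter paths of [12] with bounded exponents, and all quasi-arithmetic means that obey this bound in logarithmic coordinates.

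Divide the range of the two logarithms into unit squares, and let $g_j$ be $\pi_0$ restricted to the preimage of square $j$. For each density $p$ in the family, $p/\pi_0$ varies by a bounded factor on each square and is at most $e^{O(\Lambda)}$. Hence (8) holds with $N=O(\Lambda^2)$, $L=O(\Lambda)$ and $\Gamma=O(1)$, with constants depending on the Lipschitz bound. By Theorems 2 and 4, Algorithm 1 competes with this whole family at an overhead of $O(\Lambda^4(\Lambda+\log(1/\varepsilon)))$.

For general dictionaries, some overhead is necessary, and so is a condition such as tracking. In the next statement, an algorithm may evaluate densities, draw from $\pi_0$, and sample $P$ from states it has reached.

**Proposition 2.**

*(i) Let $0<\varepsilon<1$ and $R\ge24N\varepsilon^2$. There is a family of problems, with a dictionary of size $N$ and $L=2$, each having a $2$-covered density with $R_0\le R$. On this family, estimating $Z$ to relative error $\varepsilon/4$ with probability $2/3$ requires $cNR/\varepsilon^2$ operations.*

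*(ii) There is a family of problems, with a dictionary of size $2d+1$, on which estimating $Z$ to relative error $1/4$ with probability $2/3$ requires $c\,2^d$ density evaluations. Yet each problem has a path of nonnegative combinations of dictionary elements on which AIS has relative variance at most $\varepsilon^2$ after $\operatorname{poly}(d/\varepsilon)$ moves.*

## 5 Conclusion and Discussion

Under local moves, what a path can achieve is limited by its barycenter. This reduces the comparison of paths to a comparison of mixtures, in which the harmonic mean dominates all homogeneous means. Restarts then make the best mixture accessible without an ergodicity assumption.

The results have three limits. First, the optimal procedure moves within a mixture along the harmonic path; we do not claim that a single AIS sweep along that path is always optimal. Second, the overhead of learning lies between $N$ and roughly $N^2L$, and we have not determined its order. Third, the proposal is fixed. A menu of $k$ proposals costs only a factor $k$, by taking $P$ to be their average. Proposals that use the gradient of the intermediate density, and nonreversible dynamics, need a separate analysis.

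---

**Summary of Appendix.** App. A proves Theorem 2, together with a lemma on a single run. Apps. B and C prove Theorems 3 and 4. App. D deduces Theorem 1, and App. E proves the two propositions.

## A Proof of Theorem 2

### A.1 The Lower Bound

Fix $f$ with $|f|\le1$. Changing its sign if necessary, assume that $\Delta=\pi_1(f)-\pi_0(f)\ge0$. Write $\mathcal D=\mathcal D_{\bar\pi}(f)$. We construct a problem whose answer differs by an amount proportional to $\Delta$, but which the scheme can hardly distinguish from the given one when $\mathcal D$ is small.

For $0<\theta\le\frac12$, let

$$u=1-\theta f,\qquad \alpha(x,y)=\min\{1,u(y)/u(x)\}.$$

Multiply $P$ by $\alpha$ off the diagonal, and put the remaining mass on the diagonal. The new proposal is lazy and reversible for $u\,dx$. Let $\mathbb P'$ be the law of the scheme on this problem. By unbiasedness,

$$\frac{\mathbb E'\hat Z}{Z}=\frac{1-\theta\pi_1(f)}{1-\theta\pi_0(f)}\le1-\tfrac23\theta\Delta. \tag{10}$$

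*One operation.* Let $Q$ and $Q'$ be the laws of a move from $x$ in the two problems. Off the diagonal, $Q'=\alpha Q$, with $\alpha\ge\frac13$ and $1-\alpha\le2\theta|f(y)-f(x)|$. Both laws give mass at least $\frac12$ to $x$. Bounding KL by $\chi^2$ and applying Cauchy–Schwarz,

$$\begin{aligned}D_{\rm KL}[Q:Q']&\le\int\frac{(1-\alpha)^2}{\alpha}\,dQ+\frac{\big(\int(1-\alpha)\,dQ\big)^2}{Q'(\{x\})}\\&\le4\int(1-\alpha)^2dQ\ \le\ 16\theta^2\int(f(y)-f(x))^2\,Q(dy).\end{aligned}$$

The average of this bound over $x\sim p_t$ is $32\theta^2\mathcal E_{p_t}(f)$.

For a draw, put $\bar u=\pi_0(u)$. The KL divergence is at most

$$\pi_0\big((u-\bar u)^2/(u\bar u)\big)\le4\theta^2\operatorname{Var}_{\pi_0}(f).$$

*The whole scheme.* Define a third law $\mathbb Q$ that uses the perturbed operation at time $t$ on $G_t$, and the original operation otherwise. It agrees with $\mathbb P'$ on $G_T$. The chain rule, tracking, and superadditivity of $\mathcal E$ give

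$$D_{\rm KL}[\mathbb P:\mathbb Q]\le32\,\theta^2CT\,\mathcal D. \tag{11}$$

Let $Y=\min\{\hat Z/Z,2\}\,1_{G_T}$. Since $(w-2)_+\le(w-1)^2/4$, we have

$$\mathbb EY\ge1-\tfrac94\varepsilon^2,\qquad \mathbb E(Y-1)^2\le2\varepsilon^2,\qquad \mathbb E_{\mathbb Q}Y=\mathbb E'Y\le1-\tfrac23\theta\Delta.$$

Write $H^2=\int(\sqrt{d\mathbb Q}-\sqrt{d\mathbb P})^2$, so that $H^2\le D_{\rm KL}[\mathbb P:\mathbb Q]$. Apply the identity $b^2-a^2=(b-a)^2+2a(b-a)$ to the square roots of the densities. As $|Y-1|\le1$, this gives

$$|\mathbb E_{\mathbb Q}Y-\mathbb EY|\le H^2+2H\sqrt{\mathbb E(Y-1)^2}\le2H^2+2\varepsilon^2.$$

Combining these estimates with (11),

$$\theta\Delta\le7\varepsilon^2+96\,\theta^2CT\,\mathcal D.$$

Take $\theta=\min\{\frac12,\sqrt{7\varepsilon^2/(96CT\mathcal D)}\}$. If $\theta=\frac12$, then $\Delta\le28\varepsilon^2$. Otherwise $\Delta\le\sqrt{2688\,CT\varepsilon^2\mathcal D}$. This proves (i). ∎

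### A.2 A Single Run

**Lemma 1.** *Consider a run of length $t$ on $\tilde\nu\ge\pi_0$.*

*(a) For $g\ge0$, $\ \mathbb EA(g)\le\int g\,dx$.*

*(b) If $R_\eta(\tilde\nu)\le R$ and $|h|\le1$, then*

$$\mathbb E\,\big|A(h\pi_1)-\pi_1(h)A(\pi_0)\big|\le\frac{2(1+\sqrt R)}{\sqrt t}+\eta.$$

*Proof.* The transition operator $\mathsf M$ of the run is self-adjoint on $L^2(\tilde\nu)$, and $\langle f,(I-\mathsf M)f\rangle=\frac12\mathcal D_{\tilde\nu}(f)$. It is also positive semidefinite. Indeed, the move is lazy, and the redraw has quadratic form $\int(\tilde\nu-\pi_0)f^2dx+\pi_0(f)^2$.

Since $\pi_0\le\tilde\nu$ and $\tilde\nu$ is invariant, every $X_s$ has density at most $\tilde\nu$. This proves (a).

For (b), let $\sigma$ be the sign of the random variable inside the absolute value. By (a), the functional $g\mapsto\mathbb E[\sigma A(g)]$ has norm at most one on $L^1(dx)$. Hence there is an $f$ with $|f|\le1$ such that

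$$\mathbb E[\sigma A(g)]=\int gf\,dx\qquad\text{for all integrable }g. \tag{12}$$

Put $\phi=(I-\mathsf M)f$, $\ E=\langle f,\phi\rangle$ and $\Sigma=\sum_{s<t}\phi(X_s)$. Taking $g=\tilde\nu\phi$ in (12) gives $E\le\sqrt{\mathbb E\Sigma^2}/t$.

Replacing the initial measure $\pi_0$ by $\tilde\nu$ can only increase the integral of $\Sigma^2$. If $\mu_f$ is the spectral measure of $f$, it follows that

$$\mathbb E\Sigma^2\le\int_0^1\Big(t+2\sum_{k=1}^{t-1}(t-k)\lambda^k\Big)(1-\lambda)^2\,\mu_f(d\lambda)\le2t\int_0^1(1-\lambda)\,\mu_f(d\lambda)=2tE.$$

Thus $E\le2/t$, that is, $\mathcal D_{\tilde\nu}(f)\le4/t$.

By (12), the left side of (b) equals $\pi_1\big(h\,(f-\pi_0(f))\big)$. This is at most $\pi_1(F)$, where $F=|f-\pi_0(f)|$. We have $\mathcal D_{\tilde\nu}(F)\le4/t$ and $\pi_0(F)\le\sqrt{\operatorname{Var}_{\pi_0}f}\le2/\sqrt t$. Applying (5) to $F-1$ finishes the proof. ∎

To prove Theorem 2(ii), let $\bar A$ be the average of the $24$ runs. Each $A_k(\pi_0)=1-A_k(\nu/4)$ lies in $[0,1]$ and has mean at least $\frac34$, by Lemma 1(a). Hoeffding's inequality gives $\bar A(\pi_0)\ge\frac12$ except with probability $e^{-3}<\frac1{20}$.

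By (6), the resistance of $\pi_0+\nu/4$ is at most $4R$. Lemma 1(b) with $h=1$ and Markov's inequality give

$$|\bar A(\pi_1)-\bar A(\pi_0)|=O\big(\sqrt{(1+R)/t}+\eta\big)$$

except with probability $\frac1{20}$. Divide by $\bar A(\pi_0)$. ∎

## B Proof of Theorem 3

**(i)** Write $p=\pi_0w(r)$ as in (2), with $\int p\,dx=1$. From (2) and (3),

$$w(1)\le2,\qquad 2^{-J}w(2^J)\le2/Z,\qquad \tfrac12\le Z\le2^{J+1}.$$

Consequently $p\le2\pi_0$ where $r<1$, and $p\le2\pi_1$ where $r>2^J$.

For all $r,r'>0$ we have $w(r')\le w(r)(1+r'/r)$. The least concave majorant $\bar w$ therefore satisfies $w\le\bar w\le2w$. It is nondecreasing, because it is concave and positive on $(0,\infty)$.

Let $v$ interpolate linearly through $(0,0)$ and the points $(2^j,\bar w(2^j))$ for $0\le j\le J$, and let it be constant after $2^J$. Then $v$ is concave and nondecreasing, so

$$v(r)=\sum_{j=0}^Ja_j\min\{1,r/2^j\}\qquad\text{with }a_j\ge0.$$

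We have $v\le2w$ everywhere. On each interval $[2^j,2^{j+1}]$ with $j<J$, we also have $w\le2w(2^j)\le2v$. Finally, $r/(r+s)$ lies between $\frac12\min\{1,r/s\}$ and $\min\{1,r/s\}$. Hence

$$p\le2\pi_0+\frac2Z\,\tilde\pi_1+\sum_{j=0}^J4a_j\,\pi_0\frac r{r+2^j}. \tag{13}$$

The sum has integral at most $4\int\pi_0v(r)\,dx\le8$, so the right side has integral at most $12$. Normalizing it proves (i).

For later use, note that $\sum_j4a_j=4v(2^J)\le8w(2^J)\le2^{J+4}$ and $2/Z\le4$. With $L=J+1$, (13) therefore shows that $p$ is $20$-covered by the dictionary (4). All integrals in that dictionary are at most $e^L$.

**(ii)** Put $a=1-q>0$ and $k=\lceil1/a\rceil$. For suitable $\alpha_0,\alpha_1\ge0$, we have $w(r)=(\alpha_0^a+(\alpha_1r)^a)^{1/a}$. Comparison of $\ell_p$ quasi-norms in two dimensions gives

$$w(r)\le\big(\alpha_0^{1/k}+(\alpha_1r)^{1/k}\big)^k\le2^{k-1/a}\,w(r)\le2w(r).$$

The middle expression is a nonnegative combination of the powers $r^{i/k}$, for $0\le i\le k$. Multiply by $\pi_0$ and normalize. ∎

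## C Proof of Theorem 4

Let $u_{jk}=1/c_j$ at the start of run $k$, and let $o_{jk}=A_k(g_j)/u_{jk}$. Put $\kappa=1/(4N)$. Then

$$A_k(\pi_0)+\sum_jo_{jk}=1,\qquad u_{j,k+1}=u_{jk}\,e^{o_{jk}-\kappa}. \tag{14}$$

*The weights do not become too small.* On $[0,1]$ we have $e^o\le1+2o$. Each run restarts from $\pi_0$, so Lemma 1(a) applies conditionally on the earlier runs:

$$\mathbb E[u_{j,k+1}\mid\text{past}]\le e^{-\kappa}(u_{jk}+2z_j).$$

Summing the geometric series gives, for every $k$,

$$\mathbb Eu_{jk}\le e^{-L}+8Nz_j. \tag{15}$$

*The runs spend enough time on $\pi_0$.* Let $\bar A=K^{-1}\sum_kA_k$, $\ B=\bar A(\pi_0)$ and $\bar u=N^{-1}\sum_ju_{j,K+1}$. Telescoping (14) and using concavity of the logarithm,

$$B=\frac34-\frac1K\sum_j(L+\log u_{j,K+1})\ \ge\ \frac34-\frac NK(L+\log\bar u).$$

By (15) and Markov's inequality, $\bar u\le9Ne^L/\varepsilon$ with probability at least $1-\varepsilon$. On this event, the choice of $K$ gives $B\ge\frac12$.

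*The resistance stays small.* Let $V_k=1+b_0+\sum_jb_ju_{jk}$. By (8), $\nu\le V_k\tilde\nu_k$, and so $R_\eta(\tilde\nu_k)\le V_kR$. Integrating (8) shows that $\Gamma\ge1$, so (15) gives $\mathbb EV_k\le9N\Gamma$.

Apply Lemma 1(b) conditionally to each run, and then use Jensen's inequality. For every $|h|\le1$,

$$\mathbb E\big|\bar A(h\pi_1)-\pi_1(h)B\big|\le\frac{2(1+3\sqrt{N\Gamma R})}{\sqrt t}+\eta\le\delta,\qquad \delta:=\sqrt{\frac{40(1+N\Gamma R)}t}+\eta. \tag{16}$$

*The output.* We have $\hat Z/Z=\bar A(\pi_1)/B$. Taking $h=1$ in (16) gives

$$\mathbb E\min\{1,|\hat Z/Z-1|\}\le2\delta+\varepsilon.$$

Let $\hat h$ be the conditional mean of $h(\hat X)$ given all the runs. Then $|\hat h|\le1$ and $\hat h\,\bar A(\pi_1)=\bar A(h\pi_1)$. It follows that

$$B\,|\hat h-\pi_1(h)|\le|B-\bar A(\pi_1)|+|\bar A(h\pi_1)-\pi_1(h)B|.$$

Hence $|\mathbb Eh(\hat X)-\pi_1(h)|\le4\delta+2\varepsilon$ for every $|h|\le1$. The total variation distance is therefore at most $2\delta+\varepsilon$. ∎

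## D Proof of Theorem 1

**(i), (ii)** Put $\eta=28\varepsilon^2$. Theorem 2(i) gives $R_\eta(\bar\pi)=O(CT\varepsilon^2)$. Averaging Theorem 3(i) over the moves gives $\bar\pi\le12\nu$ for a harmonic mixture $\nu$. Part (i) follows from (6) and Theorem 2(ii), with $t=\lceil CT\rceil$.

By App. B, $\bar\pi$ is $20$-covered. Part (ii) follows from Theorem 4 with $N=J+2$, since $K=O(J(J+\log(1/\varepsilon)))$.

**(iii)** We use two elementary facts.

*Birth–death chains.* Consider a lazy birth–death chain on $\{0,\dots,n\}$ with stationary law $p$. Suppose that the stationary flux from $k$ to $k+1$ is at least $\min\{p(\le k),p(>k)\}/D$ for all $k<n$. Cauchy–Schwarz along intervals gives a spectral gap of at least $1/(nD)$. From any start, the law is then at most $(1+\xi)p$ after $O(nD\log(2/(\xi p_{\min})))$ steps.

*Well-mixed AIS.* Let $\omega_i$ be the incremental weights of AIS. Suppose that, conditionally on the state at the preceding reweighting, the state used in reweighting $i$ has law at most $(1+\xi)p_i$. Successive conditioning gives

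$$\frac{\mathbb E\hat Z^2}{Z^2}\le\prod_i(1+\xi)\frac{p_i(\omega_i^2)}{p_i(\omega_i)^2}. \tag{17}$$

If $\log\omega_i$ has range at most $\iota$, the last ratio is at most $e^{\iota^2}$. Indeed, the second derivative of the cumulant generating function of $\log\omega_i$ is at most $\iota^2$.

Now take the endpoints (9). The proposal holds with probability $\frac12$ and otherwise flips a uniformly chosen spin. Scale $r$ so that $|\log r|\le5n$. Rescaling does not change the set of normalized densities on any $q$-path, and (3) can be met with $J=O(n)$. Define

$$I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),\qquad \varphi_\beta(m)=\beta(m+4m^3)-I(m).$$

By Stirling's formula, level $m$ has probability $\exp\{n(\varphi_\beta(m)-\max\varphi_\beta)\}$ under the geometric density. This holds up to polynomial factors, uniformly in $\beta\in[0,1]$.

The derivative $\varphi_1'(m)=1+12m^2-\operatorname{artanh}m$ is positive for $m\le0.99$ and decreasing for $m\ge0.99$. Thus $\varphi_1$ is unimodal, with its maximum above $0.99$.

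*Paths with $q\le1$.* The point $m=\frac12$ maximizes no $\varphi_\beta$. Stationarity there requires $4\beta=\frac12\log3$, and in that case

$$\varphi_\beta''(\tfrac12)=\tfrac32\log3-\tfrac43>0.$$

By compactness in $\beta$, the levels adjacent to $\frac12$ have probability at most $e^{-cn}$ under every geometric density.

Let $S=\{m>\frac12\}$. For large $n$, we have $\pi_1(S)-\pi_0(S)\ge\frac34$ and $\pi_0(S)\le e^{-cn}$. By Theorem 3(ii), the barycenter of any scheme with $q\le1$ satisfies $\mathcal D_{\bar\pi}(1_S)\le3e^{-cn}$. Since $28\varepsilon^2<\frac12$, Theorem 2(i) forces $CT$ to be exponential in $n$.

*The harmonic path.* By symmetry, AIS projects to a birth–death chain on the levels, and its law is uniform within each level. Under $p\propto\pi_0r/(r+s)$, the unnormalized mass of level $k$ is within a factor two of $\min\{\pi_0(k),\tilde\pi_1(k)/s\}$. Both sequences are unimodal up to polynomial factors, and hence so is their minimum. Therefore

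$$p(k)\ge\min\{p(\le k),p(>k)\}/\operatorname{poly}(n),$$

uniformly in $s$. From any level below the top, an upward move is proposed with probability at least $1/(2n)$, and it is always accepted. Also $p_{\min}\ge e^{-O(n)}$. The first fact thus gives mixing in $\operatorname{poly}(n)\log(2/\xi)$ moves.

Let $s$ increase geometrically in $\ell$ steps from $e^{-5n}/\ell$ to $\ell e^{5n}$, and add the two endpoints. Mix to $\xi=\ell^{-2}$ at each intermediate density. Every logarithmic incremental weight has range $O((n+\log\ell)/\ell)$. By (17), the relative variance is at most $\varepsilon^2$ for some $\ell=\operatorname{poly}(n/\varepsilon)$.

For such $\ell$, chosen large enough, the law on entering each density $p$ is at most $2p$. Invariance preserves this bound during the moves for $p$. Tracking therefore holds with $C=2$. ∎

## E Proofs of the Propositions

**Proposition 1.** By Theorem 3(i), $\bar\pi\le12(J+3)\nu_H$. Theorem 2(i) and (6) give $R_{28\varepsilon^2}(\nu_H)=O(JCT\varepsilon^2)$. Applying (5) to indicators gives $\eta^2/4=O(JCT\varepsilon^2\Phi_\eta)$. Since $56\varepsilon^2\le\eta$, this proves the lower bound.

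Conversely, every set $S$ satisfies

$$|\pi_1(S)-\pi_0(S)|\le\eta+\mathcal D_{\nu_H}(1_S)/\Phi_\eta.$$

Integrate this over the level sets $\{f>a\}$ for $-1\le a\le1$. The form $\mathcal D_{\nu_H}(f)$ integrates $(f(x)-f(y))^2$ against a measure of mass at most one. Cauchy–Schwarz therefore gives

$$\int_{-1}^1\mathcal D_{\nu_H}(1_{\{f>a\}})\,da\le\sqrt{\mathcal D_{\nu_H}(f)}.$$

Hence $R_{2\eta}(\nu_H)\le\Phi_\eta^{-2}$. By (3), every function in (4) has integral at least $e^{-L}/2$, so $\nu_H$ is $3$-covered. Apply Theorem 4 with $\varepsilon=\eta$. ∎

**Proposition 2(i).** Let $b=R/(6\varepsilon^2)\ge4N$. On the states $\{0,1,\dots,N,*\}$, set

$$\pi_0=1_{\{0\}},\qquad \tilde\pi_1=1_{\{0\}}+\varepsilon1_{\{*\}},\qquad g_j=1_{\{0,j,*\}}.$$

The numbered states have base mass one, and $P(0,j)=P(j,0)=1/(4N)$. In the null problem, $*$ has mass zero and is unreachable. There $Z=1$ and the resistance vanishes. In problem $j$, the state $*$ has mass one and $P(j,*)=P(*,j)=1/b$. All remaining probability is placed on self-loops.

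In problem $j$ we have $Z=1+\varepsilon$. The density $g_j/3$ is $2$-covered, and adding resistances in series gives $R_0(g_j/3)\le3\varepsilon^2(4N+b)\le R$.

Suppose that an algorithm makes at most $T$ operations. In the null problem, some state $j$ is the source of at most $T/N$ proposals in expectation. The null problem and problem $j$ can then be coupled to agree except with probability $T/(Nb)$. Their ranges of acceptable answers are disjoint, so $T\ge Nb/3$. ∎

**Proposition 2(ii).** The states are binary strings of length at most $d$, with counting measure. Each neighbor in the binary tree is proposed with probability $1/6$. The dictionary contains the indicator of the root and the indicators of the $2d$ sets specified by a length and a last bit.

Let $\pi_0\propto e^{-B|x|}$, with $B$ chosen below, and let $\tilde\pi_1=z1_{\{y\}}$. Here $y$ is an unknown leaf and $z\in\{1,2\}$. Determining $z$ requires evaluating $\tilde\pi_1$ at $y$, which takes $c\,2^d$ evaluations when $y$ is uniformly random.

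Given $y$, consider the densities proportional to $e^{\beta|x|}$ on the set consisting of the root and all strings whose last bit equals $y_{|x|}$. They are nonnegative combinations of dictionary elements. Let $\beta$ go from $-B$ to $B$ in $\ell$ equal steps.

A chain that starts on the branch leading to $y$ remains on it. Every other chain ends with weight zero. On the branch the densities are monotone, so the birth–death bound of App. D applies with $D=6(d+1)$. Mix to $\xi=\ell^{-2}$ at each step.

The initial draw lies on the branch with probability $1-O(e^{-B})$. The last intermediate density, conditioned on the branch, gives mass $1-O(e^{-B})$ to $y$. Applying (17) on the branch bounds the relative variance by $O(e^{-B}+B^2d^2/\ell)$ when $\ell\ge B^2d^2$. This is at most $\varepsilon^2$ for suitable $B=O(\log(2/\varepsilon))$ and $\ell=\operatorname{poly}(d/\varepsilon)$. ∎
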